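\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bI}{\mathbf I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\res}[2]{\medskip\noindent{\bf #1.} {\em #2}\par\medskip}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}
\newcommand{\qed}{\hfill$\Box$}

\title{Spectral Ranks: A Chernoff--Savage Theorem for\\ Two-Sample Tests in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $p$ exceeds the sample size $n$, a test for two normal means that uses the covariance structure usually has a null distribution that depends on that structure. It may also be less powerful than a test that ignores it. We address both difficulties by replacing the eigenvalues of the pooled scatter matrix with semicircle scores of their ranks. The resulting test is nonrandomized, exact and strictly unbiased. It has no tuning parameter, and its critical value depends only on $n$ and the level. The main result is an analogue of the Chernoff--Savage theorem. As $n\to\infty$ and $p/n\to\infty$, for every sequence of covariance matrices and almost all directions of the mean difference, the test is at least as powerful as the Euclidean test of Bai--Saranadasa and Chen--Qin, even if the latter is given its true critical value. The gain is strict unless the population eigenvalues satisfy a Lindeberg condition, and it can be unbounded. No other continuous score function has this property.
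\end{abstract}

\section{Introduction}\label{s1}

Comparing two mean vectors on many more variables than subjects raises two questions. How can a test be calibrated when the covariance matrix is unknown? And which test should be used, when the ranking of the available tests depends on that matrix?

Suppose that independent samples of sizes $n_1$ and $n_2$ come from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma>0$ unknown. We test
\[
{\bf H_0}:\mu_1=\mu_2\qquad\text{against}\qquad{\bf H_1}:\mu_1\ne\mu_2
\]
at a level $\alpha\in(0,1)$. Put $n=n_1+n_2-2\ge1$, let $S$ be the pooled covariance matrix, and write
\[
x=(n_1^{-1}+n_2^{-1})^{-1/2}(\overline X-\overline Y)\sim N_p(\delta,\Sigma),\qquad
\delta=(n_1^{-1}+n_2^{-1})^{-1/2}(\mu_1-\mu_2).
\]
We assume $p>n$, so that Hotelling's statistic $x'S^{-1}x$ does not exist.

Dempster (1958), Bai and Saranadasa (1996) (the {\it BS test}) and Chen and Qin (2010) (the {\it CQ test}) use $\|x\|^2$ in its place. These tests are hard to beat when $\Sigma=\bI$, but they lose power when $\Sigma$ has large eigenvalues. Lopes et al.\ (2011) recover some of this loss by random projection. Li et al.\ (2020) use a ridge inverse, and Robinson and Latimer (2025) optimize a nonlinear shrinker for $p<n$. Wang (2027) gives a rotation test that attains the known-covariance power against shifts orthogonal to $o(\sqrt n)$ leading directions, provided that the rest of the spectrum is bounded above and below. His test also allows unequal covariances.

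Srivastava, Li and Ruppert (2016) aimed at a test that uses the covariance structure and has a null distribution free of $\Sigma$. Their procedure, RAPTT, averages the p-values of many randomly projected Hotelling tests. A single such test is exact and unbiased. However, Srivastava (2026) has shown that the null distribution of the average does depend on $\Sigma$, and has recalibrated it by permutation.

For univariate data, both questions have a classical answer. Ranks remove the unknown distribution from the null hypothesis, and the normal-scores test is never less efficient than the $t$-test (Chernoff and Savage, 1958). Multivariate versions of this theorem rank the observations; see, for example, Deb et al.\ (2021).

We rank the {\it eigenvalues}. The statistic $\|x\|^2$ can be written as $\sum_i\lambda_iw_i$, where the $\lambda_i$ are the eigenvalues of the total scatter matrix and the weights $w_i$ have a known null distribution. The spectral rank test (the {\it SR test}) replaces each $\lambda_i$ with a quantile of Wigner's semicircle law. It has the following properties.
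\begin{itemize}
\item For all $p>n$, its null distribution depends only on $n$, and its power exceeds $\alpha$ at every alternative (Theorem~2).
\item When $n\to\infty$ and $p/n\to\infty$, it is at least as powerful as the test based on $\|x\|^2$ for almost all directions of $\delta$, with no condition on $\Sigma$ (Theorem~4).
\item It attains at least the Gaussian power bound obtained by deleting any $o(n)$ leading population components, without estimating their number. It exceeds that bound unless the remaining eigenvalues satisfy a Lindeberg condition (Theorem~3).
\end{itemize}
To our knowledge, this is the first theorem of Chernoff--Savage type for ranks of eigenvalues. The proof needs no regularity of the spectrum and no local law. It rests on an exact monotonicity property of the power function.

Section~\ref{s2} establishes that property. Section~\ref{s3} defines the SR test and states the main theorem. Section~\ref{s4} explains the choice of scores, Section~\ref{s5} makes the comparison with competing tests, and Section~\ref{s6} concludes. All proofs are in the Appendix.

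\section{The Principal-Component Hotelling Tests}\label{s2}

Let $N=n+1$, and let $W=nS+xx'$ be the total scatter matrix. Denote its positive eigenvalues by $\lambda_i$, with unit eigenvectors $u_i$, and the positive eigenvalues of $nS$ by $s_k$. With probability one they interlace:
\begin{equation}\label{inter}
\lambda_1>s_1>\lambda_2>\dots>s_n>\lambda_N>0 .
\end{equation}
Define
\[
w_i=\frac{(u_i'x)^2}{\lambda_i},\qquad B_k=w_1+\dots+w_k .
\]
The weights sum to one. Hotelling's statistic for the data projected on $u_1,\dots,u_k$ is $T_k^2=nB_k/(1-B_k)$. The following fact underlies the exact tests of L\"auter et al.\ (1998) and the rotation tests of Langsrud (2005).

\res{Lemma 1}{Under ${\bf H_0}$, the vector $(u_i'x/\sqrt{\lambda_i})_{i\le N}$ is uniform on the unit sphere and independent of $W$. Hence $w$ has the Dirichlet$(\frac12,\dots,\frac12)$ distribution.}

Thus the {\it joint} null law of $T_1^2,\dots,T_n^2$ is free of $\Sigma$. This is the property that independent random projections lack.

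To study power, we regard $w$ as a function of $(\lambda,s)$ and write $\partial_l=\partial/\partial\lambda_l$.

\res{Lemma 2}{We have $w_j=\prod_k(\lambda_j-s_k)\big/\prod_{i\ne j}(\lambda_j-\lambda_i)$. For any constants $a_1,\dots,a_N$,
\begin{equation}\label{grad}
\partial_l\sum_i a_iw_i=\sum_{j\ne l}w_j\,\frac{a_j-a_l}{\lambda_j-\lambda_l}.
\end{equation}}

Call a statistic {\it monotone} if it is a Borel function $f(\lambda,s)$ on the region (\ref{inter}) that is nondecreasing in each $\lambda_l$. By (\ref{grad}), every nondecreasing function of $(B_1,\dots,B_n)$ is monotone. A test is {\it exact} if its null rejection probability equals $\alpha$ for every $\Sigma$.

\res{Theorem 1}{Let $\delta_\tau=\exp(-\tau\Sigma^{-1})\delta$ for $\tau\ge0$.
\begin{enumerate}[(a)]
\item If $f$ is bounded and monotone, then $E_{\delta_\tau}f$ is nonincreasing in $\tau$. In particular, $E_\delta f\ge E_0f$.
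\item An exact monotone test that is not almost surely constant has power greater than $\alpha$ for every $\delta\ne0$ and every $\Sigma$.
\end{enumerate}}

The acceptance regions of these tests need not be convex, so the inequality of Anderson (1955) does not apply. For related orderings of noncentral Wishart eigenvalues with identity covariance, see Perlman and Olkin (1980) and the preprint arXiv:2612.44485.

\section{The Spectral Rank Test}\label{s3}

Let $J:[0,1]\to[-2,2]$ be the quantile function of the semicircle density $\sqrt{4-y^2}/(2\pi)$, which has mean 0 and variance 1. Put $a_i=J\{1-i/(N+1)\}$ and $D_k=B_k-k/N$. The SR statistic is
\begin{equation}\label{T}
T=\sqrt{N/2}\,\sum_{i=1}^Na_iw_i=\sqrt{N/2}\,\sum_{k=1}^n(a_k-a_{k+1})D_k .
\end{equation}
The second form shows that $T$ averages projected Hotelling tests, on the beta scale, over all projected dimensions $k$. The SR test rejects when $T>c_{n,\alpha}$, where
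\[
P\Big\{\sum_{i=1}^N\big(\sqrt{N/2}\,a_i-c_{n,\alpha}\big)\chi_i^2>0\Big\}=\alpha
\]
and the $\chi_i^2$ are independent chi-squared variables with one degree of freedom. Computing $T$ takes one eigendecomposition of an $N\times N$ matrix.

Write $\beta(\delta,\Sigma)$ for the power of the test, and $z_\alpha$ for the upper $\alpha$ quantile of the standard normal distribution function $\Phi$.

\res{Theorem 2}{For all $p>n$ and $\Sigma>0$, we have $\beta(0,\Sigma)=\alpha$, and $\beta(\delta,\Sigma)>\alpha$ whenever $\delta\ne0$. As $n\to\infty$, the null law of $T$ tends to $N(0,1)$ and $c_{n,\alpha}\to z_\alpha$.}

Now let $n\to\infty$, with $p$, $\Sigma$ and $\delta$ depending on $n$. Let $t_1\ge\dots\ge t_p$ be the eigenvalues of $\Sigma$, and let $\delta_j$ be the coordinates of $\delta$ in a corresponding eigenbasis. Define
\[
\sigma_r^2=\sum_{j>r}t_j^2,\qquad d_r=\frac{\|\delta\|^2}{\sqrt2\,\sigma_r}.
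\]
Under their usual conditions, the BS and CQ tests have asymptotic power $\Phi(d_0-z_\alpha)$. We make one assumption, and it concerns only the direction of $\delta$.

\res{Assumption 1}{We have $\delta\ne0$, and $\sum_{j\le Cn}\delta_j^2/\|\delta\|^2\to0$ for every fixed $C$.}

\res{Theorem 3}{Suppose that Assumption~1 holds, and let $r=o(n)$ be any sequence of nonnegative integers.
\begin{enumerate}[(a)]
\item $\liminf\,\{\beta(\delta,\Sigma)-\Phi(d_r-z_\alpha)\}\ge0$.
\item Suppose also that $d_r\to d\in(0,\infty)$ and that, for some $\epsilon>0$,
\begin{equation}\label{lind}
\liminf\ \frac1{\sigma_r^2}\sum_{j>r}t_j^2\,{\bf1}\{t_j>\epsilon\sigma_r/\sqrt N\}>0 .
\end{equation}
Then $\liminf\beta(\delta,\Sigma)>\Phi(d-z_\alpha)$.
\end{enumerate}}

The integer $r$ plays no part in the test, so the bound holds for the most favorable choice. Condition (\ref{lind}) is the failure of a Lindeberg condition. It takes the place of non-normality in the classical theorem.

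\section{Choice of Scores}\label{s4}

\subsection{The Efficacy Inequality}

For a distribution function $F$ with quantile function $Q$, define
\[
\cE(F)=\int_0^1\!\!\int_0^1\frac{|J(u)-J(v)|}{|Q(u)-Q(v)|}\,du\,dv\in(0,\infty].
\]
This quantity corresponds to the efficacy $\int\{\Phi^{-1}\circ F\}'\,dF$ of the normal-scores test, with a divided difference in place of the derivative. Let $F_N$ be the empirical distribution function of
\[
\frac{\lambda_i-\sum_{j>r}t_j}{\sqrt N\,\sigma_r},\qquad i=1,\dots,N .
\]

\res{Proposition 1}{Suppose that Assumption~1 holds, $r=o(n)$, $d_r\to d\in(0,\infty]$, and $F_N$ converges weakly in probability to a nonrandom distribution function $F$. Then
\[
\liminf\beta(\delta,\Sigma)\ge\Phi\{\cE(F)\,d-z_\alpha\}.
\]}

\res{Lemma 3}{If $\int y^2\,dF\le1$, then $\cE(F)\ge1$. Equality holds only for the semicircle law with quantile function $J$.}

The proof of Lemma~3 carries the Jensen argument of Gastwirth and Wolff (1968) over to free probability. It uses the semicircular integration by parts formula (Voiculescu, 1998). Divided differences of transport maps play a similar role in Ledoux and Popescu (2009).

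\subsection{Uniqueness of the Semicircle Scores}

\res{Proposition 2}{Let $J_1$ be continuous and nondecreasing on $[0,1]$, with $\int J_1=0$ and $\int J_1^2=1$. Suppose that $\Sigma=\bI$, $n\to\infty$, $p/n\to\infty$ and $d_0\to d<\infty$. Then the power of the exact test with $J_1$ in place of $J$ tends to $\Phi(d\int JJ_1-z_\alpha)$.}

Taking $J_1=J$ shows that Theorem~3(a) is sharp. For any other $J_1$ we have $\int JJ_1<1$, so Theorem~3(a) fails.

\subsection{On Assumption 1}

The assumption forces $p/n\to\infty$. In that regime it holds for almost all directions, whatever $\Sigma$ may be. Indeed, suppose that $\delta\ne0$ is random and
\begin{equation}\label{iso}
E\big(\delta\delta'/\|\delta\|^2\big)=\bI/p .
\end{equation}
Then the fraction in Assumption~1 has mean at most $Cn/p$. Condition (\ref{iso}) holds for a uniformly distributed direction. It also holds for any fixed nonzero vector, however sparse, whose coordinates are randomly permuted and given random signs.

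The theorem makes no claim for shifts concentrated on a few leading principal directions. There the statistic $\|x\|^2$ can do better, because it gives those directions most of its weight.

\section{Comparison of Performance}\label{s5}

\subsection{Competing Tests}

To avoid conditions for the validity of normal approximations, we give the competing test its true critical value. Let $\beta_E(\delta,\Sigma)$ be the power of the test that rejects when $\|x\|^2$ exceeds its exact null quantile, computed with $\Sigma$ known. The BS and CQ tests are feasible approximations to this test.

\res{Theorem 4}{
\begin{enumerate}[(a)]
\item Under Assumption~1, $\liminf\,\{\beta(\delta,\Sigma)-\beta_E(\delta,\Sigma)\}\ge0$.
\item For each $\epsilon>0$ there is a constant $C=C(\epsilon,\alpha)$ with the following property. If $n\ge C$ and $p\ge Cn$, then for every $\Sigma>0$ and every random $\delta$ satisfying (\ref{iso}),
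\[
P\{\beta(\delta,\Sigma)\ge\beta_E(\delta,\Sigma)-\epsilon\}\ge1-\epsilon .
\]
\end{enumerate}}

In practice, $\|x\|^2$ is often calibrated by permutation. Two-sided and multivariate distribution-free tests can be biased (Jure\v{c}kov\'a and Kalina, 2012). The path used in Theorem~1 shows that this one is not. Let $x_0=x$. Obtain $x_1,\dots,x_m$ by recomputing $x$ either under $m$ independent random allocations of the group labels, or under all other allocations.

\res{Proposition 3}{Let $1\le k\le m$. The test that rejects when $\|x_0\|$ is among the $k$ largest of $\|x_0\|,\dots,\|x_m\|$, with ties broken at random, has power at least its level $k/(m+1)$. This holds for all $n_1$, $n_2$, $p$, $\delta$ and $\Sigma>0$.}

\subsection{Covariance Matrices}

The following examples, all under Assumption~1, show the range of possible gains.
\begin{itemize}
\item {\it Identity.} By Proposition~2, the SR, BS and CQ tests have the same local power.
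\item {\it Strong factors.} Suppose that $r=o(n)$ eigenvalues are arbitrarily large and the rest equal 1. The SR test has asymptotic power at least $\Phi(\|\delta\|^2/\sqrt{2p}-z_\alpha)$. If $\sum_{j\le r}t_j^2/p\to\infty$ and $\|\delta\|^2=O(\sqrt p)$, then $\beta_E\to\alpha$.
\item {\it Power law.} Let $t_j=j^{-a}$ with $a>1/2$. Then $\beta_E\to\alpha$ whenever $\|\delta\|\to0$. The SR test is consistent as soon as $n^{a-1/2}\|\delta\|^2\to\infty$, as one sees by letting $r/n\to0$ slowly.
\item {\it Many weak factors.} Suppose that $n$ eigenvalues equal $\sqrt{p/n}$ and the rest equal 1. Deleting $o(n)$ components gains nothing, since $\sigma_r/\sigma_0\to1$. Yet (\ref{lind}) holds, so the SR test is strictly more powerful than the BS and CQ tests at local alternatives.
\end{itemize}

\section{Conclusion}\label{s6}

Ranking the eigenvalues removes $\Sigma$ from the null distribution. With semicircle scores, this costs no power relative to the Euclidean test when $p$ is much larger than $n$, and it often yields a gain.

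The results assume normal data with a common covariance matrix. Exactness and unbiasedness hold in finite samples, but the power comparison is asymptotic, and we report no simulations. We do not claim dominance over every covariance-adjusted test. When $p/n$ has a finite limit, the natural scores are Marchenko--Pastur quantiles. Theorem~1 still applies to them, but we have not proved the corresponding efficiency inequality.

\section*{Appendix}

An orthogonal transformation of the observations gives an $N\times p$ matrix $Z$ with first row $x'$, whose other rows are independent $N_p(0,\Sigma)$ vectors with scatter matrix $nS$. Thus $W=Z'Z$. Let $G=ZZ'$, and let $e$ be the first coordinate vector of $\mathbb R^N$. Choose the $u_i$ as measurable functions of $W$. The matrix $G$ has eigenvalues $\lambda_i$ and unit eigenvectors $g_i=Zu_i/\sqrt{\lambda_i}$, and $w_i=(e'g_i)^2$. A dot denotes the derivative of a scalar function.

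We use the rank inequality: a symmetric perturbation of rank $k$ changes the spectral distribution function of an $N\times N$ symmetric matrix by at most $k/N$.

\pf{Lemma 1} Under ${\bf H_0}$, replacing $Z$ with $\Gamma Z$, for orthogonal $\Gamma$, preserves its law. This fixes $W$ and replaces $g_i$ with $\Gamma g_i$. Given $W$, the matrix $(g_1,\dots,g_N)$ is therefore Haar distributed. Its first row is the stated vector.\qed

\pf{Lemma 2} Deleting the first row and column of $G$ leaves a matrix with eigenvalues $s_k$. By Cramer's rule,
\[
\sum_i\frac{w_i}{z-\lambda_i}=e'(z\bI-G)^{-1}e=\frac{\prod_k(z-s_k)}{\prod_i(z-\lambda_i)}.
\]
Taking residues gives the formula for $w_j$. Hence $\partial_lw_j=w_j/(\lambda_j-\lambda_l)$ for $j\ne l$, and (\ref{grad}) follows from $\sum_jw_j=1$.\qed

\bigskip
The next lemma is the basis of the remaining proofs. Put
\[
h=\Sigma^{-1}\delta,\qquad \Delta^2=\delta'\Sigma^{-1}\delta,\qquad y_l=(h'u_l)(u_l'x),\qquad \cL f=h'\nabla_\delta E_\delta f .
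\]
Along the path $\delta_\tau$, with the right sides evaluated at the current mean,
\begin{equation}\label{path}
\frac{d}{d\tau}E_{\delta_\tau}f=-\cL f,\qquad \frac d{d\tau}\|\delta_\tau\|^2=-2\Delta^2 .
\end{equation}

\res{Lemma 4}{
\begin{enumerate}[(a)]
\item $E_\delta(y_l\mid W,w)=y_l\tanh y_l\ge0$, and $\sum_lE_\delta y_l=\Delta^2$.
\item If $f$ is bounded and monotone, then $\cL f\ge0$. If $f$ is also continuously differentiable in $\lambda$, then $\cL f\ge2E_\delta\sum_l(\partial_lf)\,y_l\tanh y_l$.
\item If $f$ is bounded and monotone, $\delta\ne0$ and $\cL f=0$, then $f$ is almost surely a function of $s$ alone.
\item Let $\ell$ be bounded and smooth with $|\dot\ell|\le K$, and let $U=e'\ell(G-b\bI)e$. For all real $b$ and $c$, and even for singular $\Sigma$,
\[
E_\delta|U-c|\le E_0|U-c|+K\|\delta\|^2 .
\]
\end{enumerate}}

\noindent{\bf Proof.} {\it Part (a).} The numbers $|y_l|$ are determined by $(W,w)$. By Lemma~1, given $(W,w)$, the signs of the nonzero $y_l$ are independent and fair under ${\bf H_0}$. Since $x$ lies in the span of the $u_l$, we have $\sum_ly_l=h'x$. The likelihood ratio is therefore $\exp(\sum_ly_l-\Delta^2/2)$. Tilting fair signs by this factor gives the first claim. The second follows from $E_\delta h'x=\Delta^2$.

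{\it Part (b).} First let $f(\lambda,s)$ be bounded, locally Lipschitz in $x$, and continuously differentiable in $\lambda$ with bounded derivatives. It need not be monotone. The vector $s$ does not depend on $x$, and $\nabla_x\lambda_l=2(u_l'x)u_l$ almost everywhere. Since $(\lambda,s)$ is determined by $(W,w)$, part (a) gives
\begin{equation}\label{flux}
\cL f=E_\delta\,h'\nabla_xf=2E_\delta\sum_l(\partial_lf)\,y_l=2E_\delta\sum_l(\partial_lf)\,y_l\tanh y_l .
\end{equation}

Next we record that $(\lambda,s)$ has a density. Under ${\bf H_0}$, the pair $(\lambda,(u_l))$ has a positive continuous density with respect to the product of Lebesgue measure and the invariant measure on frames (Uhlig, 1994). The vector $w$ is independent of this pair, and for fixed $\lambda$ the map $s\mapsto w$ is a diffeomorphism onto the open simplex. Under $\delta$, the joint density is multiplied by $\exp(-\Delta^2/2)\prod_l\cosh y_l$.

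Now let $0\le f\le1$ be monotone. Extend it to all $\lambda\in\mathbb R^N$ by taking the supremum of $f(\tilde\lambda,s)$ over rational $\tilde\lambda\le\lambda$ that interlace $s$, with $\sup\emptyset=0$. The extension is monotone. It agrees with $f$ at points of continuity in $\lambda$, and hence almost everywhere. Mollifying it in $\lambda$ gives monotone functions $f_\epsilon$ that satisfy (\ref{flux}) and converge to $f$ boundedly and almost surely. Therefore
\[
\cL f_\epsilon=E_\delta\{f_\epsilon\,h'\Sigma^{-1}(x-\delta)\}\to\cL f .
\]
Every term in the last member of (\ref{flux}) is nonnegative for $f_\epsilon$. Both claims follow, the second by Fatou's lemma.

{\it Part (c).} By the description of the density,
\[
\cL f_\epsilon=\sum_l\int(\partial_lf_\epsilon)\,k_l\,d\lambda\,ds,
\]
where each $k_l$ is continuous and positive on the region (\ref{inter}). If $\cL f=0$, then $\partial_lf_\epsilon\to0$ locally in $L^1$. So all distributional derivatives $\partial_lf$ vanish. For each $s$ the set of admissible $\lambda$ is convex, and the claim follows.

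{\it Part (d).} We have $U=\sum_j\ell(\lambda_j-b)w_j$. By Lemma~2, $\partial_lU$ is a weighted average of divided differences of $\ell$, so $|\partial_lU|\le K$. Also, $U$ is locally Lipschitz in $Z$, because a Lipschitz function acts on symmetric matrices as a Lipschitz map in Frobenius norm. Apply (\ref{flux}) and part (a) to $f=\{(U-c)^2+\epsilon\}^{1/2}$. This gives $\cL f\le2K\Delta^2$. Integrate (\ref{path}) over $\tau\ge0$ and let $\epsilon\to0$. Singular $\Sigma$ is covered by continuity.\qed

\pf{Theorem 1} Part (a) follows from (\ref{path}), Lemma~4(b) and $\delta_\tau\to0$.

For part (b), suppose that the power of the test $f$ equals $\alpha$ at some $\delta\ne0$. By part (a), the power is constant along the path, so $\cL f=0$. By Lemma~4(c), $f$ is almost surely a function of $S$. Its mean is $\alpha$ for every $\Sigma$. The laws of $S$ form an exponential family with an open natural parameter set, so $S$ is complete. Hence $f=\alpha$ almost surely.\qed

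\pf{Theorem 2} Under ${\bf H_0}$, we can write $w_i=\chi_i^2/\sum_j\chi_j^2$. This proves exactness. The scores decrease, so $T$ is monotone by (\ref{grad}), and Theorem~1(b) applies. Finally, $\sum a_i=0$, $N^{-1}\sum a_i^2\to1$ and $|a_i|\le2$. Lyapunov's theorem gives the normal limit.\qed

\pf{Lemma 3} Let $\varsigma$ be the semicircle law. The principal value of $\int(y-z)^{-1}d\varsigma(z)$ is $y/2$ on $(-2,2)$. Hence, for smooth $g$,
\[
\iint\frac{g(y)-g(z)}{y-z}\,d\varsigma(y)\,d\varsigma(z)=\int y\,g(y)\,d\varsigma(y).
\]
Approximate $g=Q\circ J^{-1}$, almost everywhere and in $L^2(\varsigma)$, by smooth nondecreasing functions. Fatou's lemma and the Cauchy--Schwarz inequality give
\[
\iint\frac{Q(u)-Q(v)}{J(u)-J(v)}\,du\,dv\le\int QJ\le1 .
\]
By Jensen's inequality, $\cE(F)$ is at least the reciprocal of the left side. If $\cE(F)=1$, then $\int QJ=1$, which forces $Q=J$.\qed

\bigskip
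The SR test is scale invariant. In the next lemma and in the proofs of Proposition~1 and Theorem~3, we therefore normalize $\Sigma$ and write
\[
N\sigma_r^2=1,\qquad b=\sum_{j>r}t_j,\qquad \|\delta\|^2=d_r\sqrt{2/N}.
\]
Then $F_N$ is the spectral distribution function of $G-b\bI$. Call $(\lambda,s)$ {\it $\epsilon$-regular} if $\max_k|D_k|\le\epsilon$ and the L\'evy distance between $F_N$ and $F$ is at most $\epsilon$. Put $A_l=\partial_l\sum_ia_iw_i\ge0$.

\res{Lemma 5}{Let $\cE_*<\cE(F)$. There are $\epsilon>0$ and a bounded smooth function $\ell$, with bounded derivative and $\int\ell\,dF>\cE_*$, such that the following holds. If $N\ge1/\epsilon$ and $(\lambda,s)$ is $\epsilon$-regular, then $A_l\ge\ell(\lambda_l-b)$ for all $l$.}

\noindent{\bf Proof.} Define
\[
\Lambda(y,u)=\int_0^1\frac{|J(u)-J(v)|}{|y-Q(v)|}\,dv .
\]
This is jointly lower semicontinuous by Fatou's lemma, and it is infinite when $y$ is an atom of $F$. It therefore has a single value $\Lambda(y)$ for all $u\in[F(y-),F(y)]$. The function $\Lambda$ is lower semicontinuous, and $\int\Lambda\,dF=\cE(F)$. Choose a smooth, compactly supported $\ell_0$ with $0\le\ell_0\le\Lambda$ and $\int\ell_0\,dF>\cE_*$. Put $\ell=\ell_0-c$, with $c>0$ so small that $\int\ell\,dF>\cE_*$.

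Suppose that no $\epsilon$ works. Then there are $\epsilon_N$-regular configurations, with $N\to\infty$ and $\epsilon_N\to0$, and indices $l$ for which $A_l<\ell(\lambda_l-b)$. Since $A_l\ge0$, the points $\lambda_l-b$ lie in the support of $\ell_0$. Put $v_j=1-j/(N+1)$. Along a subsequence, $\lambda_l-b\to y$ and $v_l\to u\in[F(y-),F(y)]$.

The measure with masses $w_j$ at $v_j$ converges to the uniform law, because $\max_k|D_k|\to0$. Also, $\lambda_j-b$ is the $v_j$ quantile of $F_N$. By the extended continuous mapping theorem,
\begin{equation}\label{weak}
\text{the measure with masses }w_j\text{ at }(\lambda_j-b,\,a_j)\text{ converges to the law of }(Q(v),J(v)),
\end{equation}
where $v$ is uniform. For each $\eta>0$, formula (\ref{grad}) now gives
\[
A_l\ge\sum_jw_j\frac{|a_l-a_j|}{|\lambda_l-\lambda_j|+\eta}\longrightarrow\int_0^1\frac{|J(u)-J(v)|}{|y-Q(v)|+\eta}\,dv .
\]
Letting $\eta\to0$, we obtain $\liminf A_l\ge\Lambda(y)\ge\ell(y)+c$. This is a contradiction.\qed

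\pf{Proposition 1} Fix $0<d_*<d$ and $0<\cE_*<\cE(F)$, and take $\ell$ from Lemma~5. For large $n$ and $0\le\omega\le d_*$, let $\delta(\omega)$ be the point of the path $\delta_\tau$ at which
\[
\|\delta(\omega)\|^2=(d_r-\omega)\sqrt{2/N}.
\]
Let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\dot\psi$ compactly supported. Put
\[
m(\omega)=E_{\delta(\omega)}\,\psi(T+\cE_*\omega).
\]
By (\ref{path}), $d\tau/d\omega=1/(\sqrt{2N}\,\Delta^2)$. Lemma~4(b) therefore gives
\begin{equation}\label{ode}
\dot m(\omega)\le E\Big[\dot\psi(T+\cE_*\omega)\Big\{\cE_*-\Delta^{-2}\sum_lA_l\,y_l\tanh y_l\Big\}\Big].
\end{equation}
Here and in Steps 1--4, $\omega$ is fixed, and $E$, $h$, $\Delta$ and $y_l$ refer to the mean $\delta(\omega)$. By the rank inequality, $F_N\to F$ in probability under this mean too. We shall show that $\limsup\dot m(\omega)\le0$.

\medskip\noindent{\it Step 1: the signal lies in directions of small variance.} By Assumption~1, there are integers $K$ with $K/N\to\infty$ and $\sum_{j\le K}\delta_j^2=o(\|\delta\|^2)$. Since $(K-r)t_{K+1}^2\le\sigma_r^2=1/N$, we have $Nt_{K+1}\to0$. The eigen-coordinates of the mean shrink along the path, while $\|\delta(\omega)\|^2/\|\delta\|^2$ stays bounded away from zero. Thus, for large $n$, $\Delta^2\ge\|\delta(\omega)\|^2/(2t_{K+1})$. Since $\sqrt N\|\delta(\omega)\|^2$ is bounded away from zero, it follows that
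\begin{equation}\label{low}
N\|\delta(\omega)\|^2/\Delta^2\to0,\qquad\Delta\to\infty .
\end{equation}

\noindent{\it Step 2: if $T$ is not large, the configuration is regular.} Under ${\bf H_0}$, $\max_k|D_k|\to0$ in probability. The statistic $\min_kD_k$ is monotone. By Theorem~1(a), $\min_kD_k\ge-o_P(1)$ under any sequence of means.

Suppose that $D_k\ge2\epsilon$ for some $k$. Then $k\le(1-2\epsilon)N$, and $D_j\ge\epsilon$ for $k\le j\le k+\epsilon N$. The semicircle density is at most $1/\pi$, so $a_j-a_{j+1}\ge\pi/(N+1)$. These differences sum to at most 4. By (\ref{T}),
\[
T\ge\sqrt{N/2}\,\{\epsilon^2-4\max_j(-D_j)_+\}.
\]
Hence $P(T\le C,\ \max_k|D_k|>2\epsilon)\to0$ for all $C$ and $\epsilon>0$. We can therefore choose $\epsilon_N\to0$ so that the event $\mathcal R$ of $\epsilon_N$-regularity satisfies
\[
E\{\dot\psi(T+\cE_*\omega)\,{\bf1}_{\mathcal R^c}\}\to0 .
\]
In (\ref{ode}), use $A_l\ge\ell(\lambda_l-b)$ on $\mathcal R$ and $A_l\ge0$ elsewhere. Then use Lemma~4(a) to replace $y_l\tanh y_l$ with $y_l$. We obtain
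\begin{equation}\label{ode2}
\dot m(\omega)\le E\big[\dot\psi(T+\cE_*\omega)\,{\bf1}_{\mathcal R}\,(\cE_*-V)\big]+o(1),\qquad V=\Delta^{-2}\sum_l\ell(\lambda_l-b)\,y_l .
\end{equation}

\noindent{\it Step 3: reduction of $V$ to a quadratic form.} Put $M=\ell(G-b\bI)$, $\zeta=Zh/\Delta\sim N_N(\Delta e,\bI)$ and $\nu=\zeta/\|\zeta\|$. Since $y_l=(g_l'Zh)(g_l'e)$, we have $V=e'M\zeta/\Delta$. Gaussian regression gives
\begin{equation}\label{reg}
Z=\nu\tilde\delta'+Z_1,\qquad\tilde\delta=\|\zeta\|\,\delta(\omega)/\Delta ,
\end{equation}
where $Z_1$ is independent of $\zeta$ and has independent $N_p(0,\Sigma-\delta(\omega)\delta(\omega)'/\Delta^2)$ rows.

Given $\zeta$, the law of $Z$ is invariant under left multiplication by orthogonal matrices that fix $\zeta$. So the component of $M\zeta$ orthogonal to $\zeta$ is spherically distributed in an $n$-dimensional space. Its norm is at most $\|\zeta\|\sup|\ell|$. Consequently,
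\[
E\{e'M\zeta-(e'\zeta)\,\nu'M\nu\}^2\le\sup\ell^2\cdot E\{\|\zeta\|^2-(e'\zeta)^2\}/n=\sup\ell^2 .
\]
Since $e'\zeta\sim N(\Delta,1)$, we conclude from (\ref{low}) that
\[
E|V-\nu'M\nu|\le2\sup|\ell|/\Delta\to0 .
\]

\noindent{\it Step 4: the limit of the quadratic form.} Put $c=\int\ell\,dF$. We claim that $E\{{\bf1}_{\mathcal R}\,|\nu'M\nu-c|\}\to0$. By passing to subsequences, it suffices to treat two cases.

If $\Delta^2/N\to\infty$, then $\|\nu-e\|\to0$ in probability. On $\mathcal R$, $e'Me=\sum_j\ell(\lambda_j-b)w_j$ tends to $c$ uniformly, as in (\ref{weak}). The claim follows.

If $\Delta^2=O(N)$, then (\ref{low}) gives
\[
E\|\tilde\delta\|^2=\|\delta(\omega)\|^2(\Delta^2+N)/\Delta^2\to0 .
\]
Given $\zeta$, after a rotation taking $\nu$ to $e$, (\ref{reg}) is the original model with mean $\tilde\delta$ and a singular covariance matrix. Put $M_1=\ell(Z_1Z_1'-b\bI)$. By Lemma~4(d),
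\[
E|\nu'M\nu-c|\le E|\nu'M_1\nu-c|+\sup|\dot\ell|\cdot E\|\tilde\delta\|^2 .
\]
The matrix $M_1$ is rotation invariant, bounded and independent of $\nu$. Hence $\nu'M_1\nu-\tr M_1/N\to0$ in $L^2$. By the rank inequality, $\tr M_1/N\to c$ in probability. This proves the claim.

\medskip\noindent{\it Step 5: integration.} Since $c>\cE_*$, Steps 3 and 4 and (\ref{ode2}) show that $\limsup\dot m(\omega)\le0$ for each $\omega$. By (\ref{ode}), we also have $\dot m\le\cE_*\sup\dot\psi$. The reverse Fatou lemma gives $m(0)\ge m(d_*)-o(1)$. Applying Theorem~1(a) to $m(d_*)$, we find
\[
E_\delta\,\psi(T)\ge E_0\,\psi(T+\cE_*d_*)-o(1).
\]
Let $\psi$ vanish on $(-\infty,z_\alpha+\epsilon]$ and equal 1 on $[z_\alpha+2\epsilon,\infty)$. By Theorem~2,
\[
\liminf\beta(\delta,\Sigma)\ge\Phi(\cE_*d_*-z_\alpha-2\epsilon).
\]
Now let $\epsilon\to0$, $d_*\uparrow d$ and $\cE_*\uparrow\cE(F)$.\qed

\pf{Theorem 3} It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may assume that $d_r\to d\in[0,\infty]$. The case $d=0$ follows from Theorem~2, so let $d>0$.

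{\it Part (a).} The Gram matrix of $Z-e\delta'$ is $\sum_jt_j\xi_j\xi_j'$, with independent $\xi_j\sim N_N(0,\bI)$. Put
\[
H=\sum_{j>r}t_j(\xi_j\xi_j'-\bI).
\]
By the rank inequality, $F_N$ is within $(r+2)/N$ of the spectral distribution function of $H$. We have $E\tr H^2/N=(N+1)\sigma_r^2\to1$. So, along a subsequence, the mean spectral distribution of $H$ converges to some $F$ with $\int y^2\,dF\le1$.

Resampling one of the $N$ rows of $(\xi_j)_{j>r}$ changes $H$ by a matrix of rank at most two. By the Efron--Stein inequality, the spectral distribution function of $H$ has variance $O(1/N)$ at each point. Hence $F_N\to F$ in probability. Proposition~1 and Lemma~3 give part (a).

{\it Part (b).} By the same two results, it is enough to show that $F$ is not the semicircle law. Suppose that it is.

For an integer $C\ge1$, let $H_C$ be the part of $H$ with $Nt_j\le C$, and let $\sum_C$ denote summation over those $j>r$. The omitted indices number at most $N/C^2$, and their $t_j$ sum to at most $1/C$. So the spectral distributions of $H$ and $H_C$ are within L\'evy distance $1/C$. Pass to a subsequence along which, for every $C$, the mean spectral distribution of $H_C$ converges to some $F^C$. Then $F^C\to F$ as $C\to\infty$.

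For $k=2,3,4$, we have $E(\xi_j\xi_j'-\bI)^k=\{1+o(1)\}N^{k-1}\bI$. Expanding the fourth power gives
\[
E\tr H_C^4/N=O\Big\{N^3\sum\nolimits_Ct_j^4+\Big(N\sum\nolimits_Ct_j^2\Big)^2\Big\}=O(C^2).
\]
The second and third moments therefore converge:
\[
\int y^2\,dF^C=\lim N\sum\nolimits_Ct_j^2,\qquad\int y^3\,dF^C=\lim N^2\sum\nolimits_Ct_j^3 .
\]
Since $H_C=E(H\mid H_C)$, Jensen's inequality gives
\[
E\tr(|H_C|-2\bI)_+/N\le E\tr(|H|-2\bI)_+/N\to0 .
\]
Thus every $F^C$ is supported on $[-2,2]$. As $C\to\infty$, its second and third moments tend to those of $F$, namely 1 and 0. The third moment is nonnegative and nondecreasing in $C$, so it is zero for every $C$. Finally,
\[
N\sum_{j>r}t_j^2\,{\bf1}\{Nt_j>\epsilon\}\le\frac{N^2}\epsilon\sum\nolimits_Ct_j^3+1-N\sum\nolimits_Ct_j^2 .
\]
Letting $n\to\infty$ and then $C\to\infty$ contradicts (\ref{lind}).\qed

\pf{Proposition 2} When $\Sigma=\bI$, the law of $G$ depends on $\delta$ only through $\|\delta\|$. Averaging over directions shows that its likelihood ratio is that of the noncentral chi-squared variable $\|x\|^2$. Under ${\bf H_0}$, the standard expansion of the log likelihood ratio is $dV_0-d^2/2+o_P(1)$, where
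\[
V_0=\frac{\|x\|^2-p}{\sqrt{2p}}=\sqrt{N/2}\,\sum_i\hat\lambda_iw_i,\qquad\hat\lambda_i=\frac{\lambda_i-p}{\sqrt{Np}} .
\]
The empirical law of the $\hat\lambda_i$ converges to the semicircle law (Bai and Yin, 1988), and its expected second moment tends to 1. Hence $N^{-1}\sum(\hat\lambda_i-a_i)^2\to0$ in probability. Also, $N^{-1/2}\sum\hat\lambda_i\to0$ in probability. By Lemma~1, $V_0-T\to0$ in probability.

Center the scores from $J_1$, which does not change the test. Under ${\bf H_0}$, the resulting statistic and $T$ are asymptotically jointly normal, with unit variances and correlation $\int JJ_1$. Le Cam's third lemma completes the proof.\qed

\pf{Theorem 4} {\it Part (a).} Let $k=\lfloor\sqrt n\rfloor$ and $r=2k$. Pass to a subsequence along which $d_k$ and $d_r$ converge in $[0,\infty]$. If $d_r\to\infty$, then $\beta\to1$ by Theorem~3. So assume that $\|\delta\|^2=O(\sigma_r)$.

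The indices with $t_j>\sigma_r$ satisfy $j\le r$. By Assumption~1, they contribute $o(1)$ to $\sum\delta_j^2/t_j$. Setting these coordinates of $\delta$ to zero therefore changes the law of $x$ by $o(1)$ in total variation, and it changes $\|\delta\|^2$ by $o(\sigma_r)$. Since $t_{r+N}\le\sigma_r/\sqrt N$, the modified mean satisfies
\[
\delta'\Sigma\delta\le\sigma_r\sum_{j\le r+N}\delta_j^2+t_{r+N}\|\delta\|^2=o(\sigma_r^2).
\]
Up to an error $o(1)$ in total variation, we may thus write
\[
\|x\|^2=\sum_jt_j\chi_j^2+\|\delta\|^2+o_P(\sigma_r).
\]

Suppose first that $d_k\to0$. Then the shift is $o_P(\sigma_0)$. By the inequality of Carbery and Wright (2001), a Gaussian quadratic polynomial with standard deviation $\sigma$ falls in any interval of length $\epsilon\sigma$ with probability $O(\sqrt\epsilon)$. Hence $\beta_E\to\alpha$, and Theorem~2 applies.

Otherwise $\sigma_k=O(\sigma_r)$, and $t_{r+1}^2\le\sigma_k^2/k=o(\sigma_r^2)$. The distribution function of
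\[
\sum_{j>r}t_j(\chi_j^2-1)\big/(\sqrt2\,\sigma_r)
\]
then converges uniformly to $\Phi$. This sum is independent of the first $r$ terms. Up to $o(1)$ in size and power, the Euclidean test is therefore a randomized test of $N(0,1)$ against $N(d_r,1)$. The Neyman--Pearson lemma gives $\beta_E\le\Phi(d_r-z_\alpha)+o(1)$, and Theorem~3(a) applies.

{\it Part (b).} If the claim fails for some $\epsilon$, there is a sequence with $n\to\infty$ and $p/n\to\infty$ along which $\beta<\beta_E-\epsilon$ with probability greater than $\epsilon$. By (\ref{iso}) and Markov's inequality, this event contains a vector $\delta$ with
\[
\sum_{j\le\sqrt{np}}\delta_j^2/\|\delta\|^2\le\epsilon^{-1}\sqrt{n/p}.
\]
These vectors satisfy Assumption~1, which contradicts part (a).\qed

\pf{Proposition 3} In the exhaustive case, list the other allocations in random order. Let $e_b\in\mathbb R^{n_1+n_2}$ be the unit contrast vector of allocation $b$. Put $\rho_b=e_0'e_b$, and in this proof write $y_b=h'x_b$.

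Given the allocations, $x_b$ has mean $\rho_b\delta$, and the covariance of $x_a$ and $x_b$ is $(e_a'e_b)\Sigma$. The random matrix $(e_a'e_b)$ is invariant in law under simultaneous permutations of its rows and columns. Under ${\bf H_0}$, the joint law of this matrix and $(x_0,\dots,x_m)$ is therefore invariant under relabeling. It is also invariant under changing the signs of all the $x_b$. The likelihood ratio is $\exp(y_0-\Delta^2/2)$.

Add independent $N(0,\epsilon^2)$ noise, with density $\varphi_\epsilon$, to each $\|x_b\|^2$. Let $\phi_\epsilon$ be the resulting rejection probability, given the data and the allocations. It converges to the stated test as $\epsilon\to0$. For $b\ge1$, its derivative in $\|x_b\|^2$ is $-c_b$, where
\[
c_b=\int\varphi_\epsilon(z-\|x_0\|^2)\,\varphi_\epsilon(z-\|x_b\|^2)\,P_b(z)\,dz\ge0 .
\]
Here $P_b(z)$ is the probability that exactly $k-1$ of the perturbed values with indices other than $0$ and $b$ exceed $z$. By translation invariance, the derivative in $\|x_0\|^2$ is $\sum_bc_b$. Hence
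\[
\cL\phi_\epsilon=2\sum_{b\ge1}E_\delta\{c_b(y_0-\rho_by_b)\}=2\exp(-\Delta^2/2)\sum_{b\ge1}E_0\{c_b(y_0-\rho_by_b)\sinh y_0\}.
\]
Both $c_b$ and $\rho_b$ are unchanged when the labels $0$ and $b$ are exchanged, and $|\rho_b|\le1$. Averaging over this exchange shows that the last expectation is at least
\[
\tfrac12E_0\{c_b\,(|y_0|-|y_b|)(\sinh|y_0|-\sinh|y_b|)\}\ge0 .
\]
By (\ref{path}), $E_\delta\phi_\epsilon\ge E_0\phi_\epsilon=k/(m+1)$. Let $\epsilon\to0$.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.}, 6:170--176.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\em Statist. Sinica}, 6:311--329.
\item Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. {\em Ann. Probab.}, 16:863--875.
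\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\em Math. Res. Lett.}, 8:233--248.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\em Ann. Statist.}, 38:808--835.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\em Ann. Math. Statist.}, 29:972--994.
\item Deb, N., Bhattacharya, B. B., and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
\item Dempster, A. P. (1958). A high dimensional two sample significance test. {\em Ann. Math. Statist.}, 29:995--1010.
\item Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. {\em Ann. Math. Statist.}, 39:2128--2130.
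\item Jure\v{c}kov\'a, J. and Kalina, J. (2012). Nonparametric multivariate rank tests and their unbiasedness. {\em Bernoulli}, 18:229--251.
\item Langsrud, \O. (2005). Rotation tests. {\em Statist. Comput.}, 15:53--60.
\item L\"auter, J., Glimm, E., and Kropf, S. (1998). Multivariate tests based on left-spherically distributed linear scores. {\em Ann. Statist.}, 26:1972--1988.
\item Ledoux, M. and Popescu, I. (2009). Mass transportation proofs of free functional inequalities, and free Poincar\'e inequalities. {\em J. Funct. Anal.}, 257:1175--1221.
\item Li, H., Aue, A., Paul, D., Peng, J., and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. {\em Ann. Statist.}, 48:1815--1847.
\item Lopes, M. E., Jacob, L., and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. arXiv:1108.2401.
\item Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. {\em Ann. Statist.}, 8:1326--1341.
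\item Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.
\item Srivastava, R. (2026). P-RAPTT: a correction to RAPTT via permutation calibration. arXiv:2612.30460.
\item Srivastava, R., Li, P., and Ruppert, D. (2016). RAPTT: an exact two-sample test in high dimensions using random projections. {\em J. Comput. Graph. Statist.}, 25:954--970.
\item {\em Stochastic monotonicity of noncentral Wishart eigenvalues} (2027). Preprint, arXiv:2612.44485.
\item Uhlig, H. (1994). On singular Wishart and singular multivariate beta distributions. {\em Ann. Statist.}, 22:395--405.
\item Voiculescu, D. (1998). The analogues of entropy and of Fisher's information measure in free probability theory V: noncommutative Hilbert transforms. {\em Invent. Math.}, 132:189--227.
\item Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
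\end{list}

\end{document}
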